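\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subjectto}{subject\;to}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Convex Source Separation\\ with Application to Energy Disaggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a convex program can separate a single-channel mixture when each source has an arbitrary convex loss, chosen with full knowledge of the model and the context. We find the exact low-noise answer for two basic disaggregation problems. For a finite-state appliance in Gaussian background of level $\sigma$, the best root mean squared error is asymptotic to $H\sigma/\log(1/\sigma)$, where $H$ is the entropy rate of the appliance given the context. For two on/off appliances whose power levels differ by a small $\gamma\gg\sigma$, it is asymptotic to $\sqrt{e^{2H}-1}\,\sigma/\gamma$, where $H$ is the entropy rate given the context and the number of appliances that are on. The lower bounds come from an entropy inequality that all convex separators obey. The upper bounds come from embedding source codes and feedback codes in the losses. The same construction shows that familiar barriers for convex regularization depend on the squared loss: at low noise, a convex program denoises an $n$-sparse vector with risk $(n+1)\sigma^2$, with no logarithmic factor.
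\end{abstract}

\section{Introduction}

We study the separation of an aggregate signal into components by convex optimization. Each component is assigned a convex loss describing its likely form, and the aggregate is divided so that the total loss is smallest. Wytock and Kolter \cite{wk} made this the basis of \emph{contextual supervision}, in which the losses involve observed features such as temperature. Their application was energy disaggregation \cite{hart}, the recovery of individual loads from a whole-home meter.

The theory in \cite{wk} covers squared loss, and only the part of each source that is a linear function of the features. The experiments go further: they recover the sources themselves, and find that the error drops as the losses are tailored to on/off behavior. This raises the question of how far tailoring can go. What is the smallest error attainable by \emph{any} convex losses, and what does context contribute to it? The difficulty is that a loss may couple all the readings of its source, so the separator need not be a monotone map and has no a priori Lipschitz bound.

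In this work we show that the question has information-theoretic answers. Our contributions are 1) an entropy inequality for all convex separators, which yields an error bound for every source law in Gaussian background; 2) the optimal low-noise error, with its exact constant, for one finite-state appliance and for two similar appliances, under arbitrary stationary ergodic dynamics and context; and 3) two settings in which convexity costs essentially nothing, namely sparse or piecewise constant signals at low noise, and arbitrary ergodic sources whose sum satisfies an exact linear relation with positive probability.

\section{Related work}

The closest results on the limits of convex estimation fix a squared data term and vary the penalty. Oymak and Hassibi \cite{oh} compute the worst-case normalized risk of proximal denoising, and Bellec \cite{bellec} gives lower bounds for seminorm penalties. Celentano and Montanari \cite{cm} prove a gap between Bayes estimation and a broad class of convex penalties under Gaussian designs, and Tan, Yang and Rush \cite{tyr} treat rotationally invariant designs. Where the data term is also optimized \cite{bean,ag}, it is a sum over coordinates. The theory of convex demixing \cite{mt} analyzes given regularizers in random relative position, and \cite{mb} develops a general modeling framework with one loss per component. We optimize over all the losses at once, with no separability or symmetry. We know of no earlier sharp result for this class, and the bounds for squared loss turn out to fail for it.

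The same maps occur in economics as efficient rules for sharing a vector of risks. Carlier, Dana and Galichon \cite{cdg} call them comonotone allocations and represent them as gradients of convex functions evaluated at a common price. We start from that representation.

Several tools are borrowed. The Jacobian computation in Lemma~\ref{lem-entropy} follows McCann's proof of displacement convexity \cite{mccann}, and the comparison of entropies through a Gaussian-smoothed density follows Polyanskiy and Wu \cite{pw}. Widely separated scales are used to produce sequential maps in \cite{cgs}. Our constructions use Tunstall parsing \cite{tunstall}, random binning \cite{sw}, and the Schalkwijk--Kailath feedback code \cite{sk}. What is new is that a convex separation program can carry out these codes, and that doing so is optimal.

\section{Optimization Formulation}

We observe a context $x=(x_1,\dots,x_T)$ and the sum $\bar y$ of unknown sources $y_1,\dots,y_k\in\R^T$. A \emph{convex separator} returns the solution $(\hat y_1,\dots,\hat y_k)$ of
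\begin{equation}\label{eq-opt}
\begin{split}
\minimize_{y_1,\dots,y_k}\;\;&\sum_{i=1}^k f_i(y_i)\\
\subjectto\;\;&\sum_{i=1}^k y_i=\bar y,
\end{split}
\end{equation}
where the $f_i:\R^T\to\R\cup\{+\infty\}$ are closed, proper and convex. Each $f_i$ may depend on the whole context and on the joint law of the sources, but not on $\bar y$. We require a solution to exist almost surely, break ties by least Euclidean norm, and require the output to be measurable with finite second moment. The program of \cite{wk} corresponds to
\[
f_i(y_i)=\min_{\theta_i}\{\ell_i(y_i,X_i\theta_i)+g_i(y_i)+h_i(\theta_i)\},
\]
which is closed for the piecewise linear and quadratic terms used there. Constraints such as nonnegativity are included, and a known contextual mean of a source can be absorbed in its loss.

We measure the error on the first source,
\begin{equation}
\mathrm{RMSE}=\Big(\frac1T\E\|\hat y_1-y_1\|_2^2\Big)^{1/2},
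\end{equation}
and write $R_T$ for its infimum over all convex separators. A statement about $R$ is a statement about both $\liminf_{T\to\infty}R_T$ and $\limsup_{T\to\infty}R_T$.

\section{Theoretical analysis}

Throughout, $z\sim\mathcal N(0,I)$ is independent of the context and the other sources. Logarithms are natural, and $h$ denotes differential entropy. We begin with a bound for every source law, length and noise level.

\begin{theorem}\label{thm-general}
Let $\bar y=y_1+\sigma z$ with $\E\|y_1\|_2^2<\infty$, and let $\mathcal I(a)=\frac1T I(y_1;y_1+az\mid x)$. For every convex separator and every $b>1$, the ratio $r=\mathrm{RMSE}/\sigma$ satisfies
\begin{equation}\label{eq-general}
r(1+\log b)+\frac{r^2}{2}\ \ge\ \mathcal I(\sigma)-\mathcal I(b\sigma).
\end{equation}
If $k=2$ and $f_2=\frac12\|\cdot\|_2^2$, then also
\begin{equation}\label{eq-squared}
r^2\ \ge\ \sup_{a\ge\sigma}\ \mathrm{mmse}(a)/a^2,
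\end{equation}
where $\mathrm{mmse}(a)$ is the Bayes risk per reading for estimating $y_1$ from $(x,y_1+az)$.
\end{theorem}

Inequality \eqref{eq-squared} is a form of the scaling property in \cite{oh}, included for comparison. Both bounds say that a convex program pays for noise levels higher than the one it faces. With squared loss it pays in full, whereas \eqref{eq-general} discounts a level $b$ times higher by $\log b$. The next theorem shows that this discount is exactly right.

\begin{theorem}\label{thm-one}
Let $(x_t,s_t)$ be stationary and ergodic, with $s_t$ in a finite set $\mathcal A\subset\R$, and let $H=\lim_T\frac1TH(s_1^T\mid x_1^T)$. For the sources $y_1=s$ and $y_2=\sigma z$, as $\sigma\to0$,
\begin{equation}
R=\big(H+o(1)\big)\frac{\sigma}{\log(1/\sigma)}.
\end{equation}
\end{theorem}

When $H>0$, Fano's inequality keeps $\mathrm{mmse}(a)$ away from zero for a large fixed $a$, uniformly in $T$. By \eqref{eq-squared}, squared loss with any convex penalty then has error at least a constant times $\sigma$. General convex losses beat this by an unbounded factor. They remain far from the Bayes separator, since rounding $\bar y$ already has error $e^{-\Omega(1/\sigma^2)}$. When two appliances resemble each other the gap is more serious, because every convex program must amplify the noise.

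\begin{theorem}\label{thm-two}
Let $(x_t,s_t,s'_t)$ be stationary and ergodic with $s_t,s'_t\in\{0,1\}$. Let $c=s+s'$ and $H=\lim_T\frac1TH(s_1^T\mid c_1^T,x_1^T)$. Fix $\alpha\in(0,1)$ and put $\gamma=\sigma^\alpha$. For the sources $y_1=s$, $y_2=(1+\gamma)s'$ and $y_3=\sigma z$, as $\sigma\to0$,
\begin{equation}
R=\Big(\sqrt{e^{2H}-1}+o(1)\Big)\frac{\sigma}{\gamma}.
\end{equation}
\end{theorem}

Here $e^{2H}-1$ is the power $P$ at which the capacity $\frac12\log(1+P)$ of a Gaussian channel equals $H$. The proof explains why. The separator's errors at earlier times act as channel inputs that tell it which appliance is on at later times.

The last two results concern sources with continuous amplitudes.

\begin{theorem}\label{thm-sparse}
Let $D\in\R^{T\times T}$ be invertible and lower triangular, with $D_{ij}=0$ when $i-j\ge w$. There are convex separators for $\bar y=y_1+\sigma z$, depending only on $D$ and $\sigma$, such that for every fixed $y_1\in\R^T$,
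\begin{equation}\label{eq-sparse}
\limsup_{\sigma\to0}\ \sigma^{-2}\,\E\|\hat y_1-y_1\|_2^2\ \le\ \|Dy_1\|_0+w.
\end{equation}
\end{theorem}

Least squares with the support of $Dy_1$ known has risk $\sigma^2\|Dy_1\|_0$. Convexity thus costs at most one degree of freedom for sparse signals ($w=1$) and two for piecewise constant signals ($w=2$). With squared loss and any family of convex penalties, by contrast, the left side of \eqref{eq-sparse} is at least of order $n\log(T/n)$ for some $n$-sparse $y_1$. This follows from \eqref{eq-squared}, applied to a finitely supported prior that is nearly least favorable at noise level one \cite{djhs}.

\begin{theorem}\label{thm-exact}
Let $k=2$, and let the context and sources be jointly stationary and ergodic, the sources having finite variance. Suppose that $\sum_{t=1}^m v_t\bar y_t=a$ with positive probability, for some nonzero $v\in\R^m$ and some $a\in\R$. Then
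\begin{equation}
\lim_{T\to\infty}R_T^2=\lim_{T\to\infty}\frac1T\E\big\|y_1-\E[y_1\mid x,\bar y]\big\|_2^2.
\end{equation}
\end{theorem}

The hypothesis holds, for example, if the meter sometimes repeats a reading exactly. Some noise in the aggregate is therefore essential to the lower bounds above.

\subsection{Proofs}

The proofs rest on two lemmas. The first restricts what a convex separator can do, and the second supplies a large family of maps that it can imitate. We use standard facts from convex analysis \cite{rock} and information theory \cite{ct}, and the area formula for Lipschitz maps \cite{eg}. We write $\Lambda=\log(1/\sigma)$, denote the coordinate vectors by $\mathbf e_t$, and denote the error in the first source by $\Delta$.

\begin{lemma}\label{lem-entropy}
Fix strongly convex losses $f_i$. Let $\bar y$ be almost surely feasible, with a density and finite entropy. Then
\[
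\Phi(t)=h\Big(\sum_{i=1}^k e^{t_i}\hat y_i\Big),\qquad t\in\R^k,
\]
is finite, convex, and nondecreasing in each $t_i$.
\end{lemma}

\begin{proof}
The conjugates $f_i^*$ are finite and have Lipschitz gradients. Put $\Psi_t=\sum_ie^{t_i}\nabla f_i^*$. The set of feasible aggregates is convex, so $\bar y$ lies almost surely in its interior, where $(\sum_i f_i^*)^*$ has a subgradient $\lambda$. For this $\lambda$ we have $\bar y=\Psi_0(\lambda)$, and the optimality conditions give $\hat y_i=\nabla f_i^*(\lambda)$.

Let $U$ be the set on which all the Hessians $A_i=\nabla^2f_i^*\succeq0$ exist and $\sum_iA_i$ is invertible. By Rademacher's theorem and the area formula, $\Psi_0(U^c)$ is null, so $\lambda\in U$ almost surely. On $U$ the derivative $\sum_ie^{t_i}A_i$ of $\Psi_t$ is invertible. The fibers of the gradient of a convex function are convex, so $\Psi_t$ is injective on $U$. Applying the area formula to $\Psi_0$ and to $\Psi_t$ gives
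\begin{equation}
\Phi(t)=h(\bar y)+\E\log\frac{\det\sum_ie^{t_i}A_i(\lambda)}{\det\sum_iA_i(\lambda)},
\end{equation}
where the logarithm lies between $T\min_it_i$ and $T\max_it_i$. By the Cauchy--Binet formula, the numerator is a polynomial in $e^{t_1},\dots,e^{t_k}$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing.
\end{proof}

When applying this lemma to bound the RMSE, we may assume strong convexity. Indeed, add $\epsilon\|\cdot\|_2^2$ to every loss. The new solution has norm at most that of the least-norm solution and converges to it as $\epsilon\to0$, so the RMSE converges by dominated convergence.

\begin{proof}(of Theorem \ref{thm-general})
The left side of \eqref{eq-general} is concave in $r^2$, so it suffices to argue conditionally on $x$. Rescale so that $\sigma=1$. By Lemma~\ref{lem-entropy},
\[
F(t)=h\big(\hat y_1+e^t(\bar y-\hat y_1)\big)=h\big(y_1+e^tz+(1-e^t)\Delta\big)
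\]
is convex. We compare it with
\[
F_0(t)=h(y_1+e^tz)=T\big(\mathcal I(e^t)+t+\tfrac12\log 2\pi e\big).
\]
Let $V_t$ be the negative log density of $y_1+e^tz$, and let $\zeta_t=\E[z\mid y_1+e^tz]$. Differentiating the Gaussian convolution gives $\nabla V_t(y_1+e^tz)=e^{-t}\zeta_t$ and $\nabla^2V_t\preceq e^{-2t}I$. Since entropy is at most cross entropy, Taylor's formula yields
\begin{equation}\label{eq-cross}
F(t)\le F_0(t)+(e^{-t}-1)\,\E\ip{\zeta_t}{\Delta}+\tfrac12(e^{-t}-1)^2\,Tr^2,
\end{equation}
with equality at $t=0$.

As $t\to0$ we have $\zeta_t\to\zeta_0$ pointwise, and hence in $L^2$ because fourth moments are bounded. De Bruijn's identity gives $F_0'(0)=\E\|\zeta_0\|_2^2=\E\ip{\zeta_0}{z}$. Letting $t\uparrow0$ in \eqref{eq-cross}, we obtain
\[
F'(0-)\ge\E\ip{\zeta_0}{z-\Delta}=\E\ip{z}{z-\Delta}\ge T(1-r),
\]
where the equality holds because $z-\Delta=\bar y-\hat y_1$ is a function of $\bar y$. For $t=\log b$, convexity and \eqref{eq-cross} now give
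\[
F_0(0)+Tt(1-r)\le F(t)\le F_0(t)+T(r+r^2/2),
\]
which is \eqref{eq-general}.

For squared loss, $\hat y_1=\mathrm{prox}_{f_1}(y_1+z)$. Let $\Delta'=\mathrm{prox}_{bf_1}(y_1+bz)-y_1$. Monotonicity of $\partial f_1$ gives $\ip{\Delta-\Delta'/b}{\Delta'-\Delta}\ge0$, so by Cauchy--Schwarz,
\[
(\|\Delta'\|_2-\|\Delta\|_2)(\|\Delta'\|_2-b\|\Delta\|_2)\le0.
\]
Thus $\|\Delta'\|_2\le b\|\Delta\|_2$, which proves \eqref{eq-squared}.
\end{proof}

For the upper bounds, we describe a separator by a sequence of linear questions about $\bar y$. Let $G\subset\R^T$ be Borel, and let $\phi_1,\phi_2:G\to\R^T$ satisfy $\phi_1(\bar y)+\phi_2(\bar y)=\bar y$. We call $\phi$ a \emph{monotone tree} if there is a finite tree of Borel sets, with root $G$, that has two properties.

First, each inner node is partitioned into ordered children and has a \emph{query} $u\in\R^T$ such that, whenever $\bar y$ lies in an earlier child than $\bar y'$,
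\begin{equation}\label{eq-order}
\ip{u}{\bar y}<\ip{u}{\bar y'}\qquad\text{and}\qquad\ip{u}{\phi_i(\bar y)}\le\ip{u}{\phi_i(\bar y')}\quad(i=1,2).
\end{equation}
The child containing $\bar y$ is the \emph{answer}. Second, on each leaf $\phi_1(\bar y)$ equals $\Pi\bar y$ plus a constant, for some orthogonal projection $\Pi$.

\begin{lemma}\label{lem-tree}
Let $\phi$ be a monotone tree with $\|\phi_i\|_\infty<\beta$ on $G$ for one index $i$. Fix a law for $\bar y$ and $\eta>0$. There is a convex separator with $\|\hat y_i\|_\infty\le\beta$ everywhere, and with $\|\hat y_1-\phi_1\|_2\le\eta$ on $G$ outside a set of probability at most $\eta$. If the leaves are compact, there is no exceptional set and the separator does not depend on the law.
\end{lemma}

\begin{proof}
By inner regularity, shrink the leaves to compact sets. Replace each $\phi_j$ by $(1-\tau)\phi_j+\tau\bar y/2$. For small $\tau>0$ this moves $\phi_1$ by at most $\eta$, preserves the strict bound $\beta$, and makes all inequalities in \eqref{eq-order} strict. We show, from the leaves upward, that each node has finite strongly convex losses with
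\begin{equation}\label{eq-kkt}
\partial f_1(\phi_1(\bar y))\cap\partial f_2(\phi_2(\bar y))\ne\emptyset\qquad\text{for all $\bar y$ in the node.}
\end{equation}
On a leaf, $\phi_1=J\bar y+a$ with $J$ symmetric and $0\prec J\prec I$. The losses
\[
f_1(y)=\tfrac12(y-a)^\top J^{-1}(y-a),\qquad f_2(y)=\tfrac12(y+a)^\top(I-J)^{-1}(y+a)
\]
have the common gradient $\bar y$.

At an inner node we merge children one at a time, so it suffices to treat two sets $G^-$ and $G^+$, with losses $f_j^-$ and $f_j^+$. By compactness, for $j=1,2$ some number $a_j$ strictly separates the values of $\ip{u}{\phi_j}$ on the two sets. Put
\[
f_j(y)=\max\big\{f_j^-(y)-C(\ip uy-a_j),\ \ f_j^+(y)+C(\ip uy-a_j)\big\}.
\]
This function is strongly convex. For large $C$ it coincides with its $\pm$ branch near $\phi_j(G^\pm)$. A common subgradient $\lambda$ on $G^\pm$ therefore becomes the common subgradient $\lambda\pm Cu$.

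At the root, \eqref{eq-kkt} says that $\phi(\bar y)$ is the unique solution of \eqref{eq-opt}. It remains so when the constraint $\|y_i\|_\infty\le\beta$ is added to $f_i$.
\end{proof}

We also need a standard form of the entropy theorem.

\begin{lemma}\label{lem-code}
In the setting of Theorem \ref{thm-one}, let $\eta>0$. There are $q>0$, $H'<H+\eta$, and laws $Q(\cdot\mid x_1^L)$ on $\mathcal A^L$ whose one-step conditional probabilities are at least $q$, such that $-\frac1L\log Q(s_1^L\mid x_1^L)\to H'$ in mean square as $L\to\infty$.
\end{lemma}

\begin{proof}
By the chain rule, $H(s_0\mid s_{-m}^{-1},x_{-m}^m)\le\frac1mH(s_1^m\mid x_1^m)<H+\eta/2$ for large $m$. Build $Q$ from these conditional laws, each mixed with a small multiple of the uniform law, and use the uniform law within distance $m$ of the ends. The mean ergodic theorem applies to the resulting bounded log probabilities.
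\end{proof}

For Theorems \ref{thm-one}, \ref{thm-two} and \ref{thm-exact}, it suffices to construct a separator on one window of finite length $W$. We then sum its losses over consecutive windows and force $\hat y_1=0$ on the fewer than $W$ remaining readings. By stationarity, $\limsup_TR_T$ is at most the RMSE on one window. Our trees depend on the context through finite-valued functions, so Lemma~\ref{lem-tree} is applied finitely many times. When a tree uses auxiliary randomness, we bound its average error and then fix a realization that does at least as well.

\begin{proof}(of Theorem \ref{thm-one})
For the lower bound, rounding and Fano's inequality give $\mathcal I(\sigma)\ge H-o(1)$. Boundedness of $s_t$ gives $\mathcal I(\Lambda)=O(\Lambda^{-2})$. Both estimates are uniform in $T$, and \eqref{eq-general} with $b=\Lambda/\sigma$ yields $r\ge(H-o(1))/\Lambda$.

For the upper bound, we store a compressed description of later states in tiny perturbations of earlier outputs. Let $\delta$ be the smallest gap in $\mathcal A$, take $Q,q,H'$ from Lemma~\ref{lem-code}, and set
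\[
L=\lceil\Lambda^2\rceil,\quad n_0=\lceil\Lambda^6\rceil,\quad N=\lceil\Lambda^9\rceil,\quad\epsilon=\Lambda^{-16},\quad M=\sigma^{-1}\Lambda^{-18}.
\]
The window consists of a \emph{reserve} of $n_0$ readings followed by $N$ blocks of length $L$. We work on the event $\|z\|_\infty\le\Lambda$, where $\bar y$ determines $s$ and $z$.

\emph{Phrases and registers.} Parse each block of $s$ from left to right into phrases. A phrase ends when the block ends, or as soon as its $Q$-probability given the earlier symbols of the block falls below $1/(qM)$. The phrases possible at a given start are prefix-free and each has probability at least $1/M$, so there are at most $M$ of them. If block $j$ has $n_j$ phrases and $\mu_j=n_j/L$, then
\begin{equation}\label{eq-mu}
n_j\le1+\frac{-\log Q(\text{block }j)}{\log(qM)},\qquad\text{so}\qquad\E\mu_j^2\le\frac{H'^2+o(1)}{\Lambda^2}.
\end{equation}
Certain times $t$ will be declared \emph{registers}. At that moment, the answers so far determine numbers $a_t$ and $l_t$ and confine $\bar y_t$ to an interval of length $l_t$. Each phrase is assigned the earliest unused register, at which we set
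\begin{equation}
(\phi_2)_t=a_t+\epsilon l_t\rho_t/M.
\end{equation}
Here $\rho_t\in[0,M)$ is the lexicographic rank of the phrase among those possible at its start, and $\rho_t=0$ if the register is never used. The definitions below give $\|\phi_2\|_\infty\le2\Lambda\sigma$, and hence $\|\phi_1-s\|_\infty\le3\Lambda\sigma$. The tree performs step (a), and then steps (b) and (c) for each block in turn.

\emph{(a) The reserve.} Query $\mathbf e_t$, with answer $s_t$. Declare $t$ a register with $a_t=\sigma s_t$ and $l_t=2\Lambda\sigma$. Condition \eqref{eq-order} holds because $\epsilon l_t<\sigma\delta$ and $6\Lambda\sigma<\delta$.

\emph{(b) Reading a block.} Take its times $t'$ in order. If the current phrase has register $t$, query $u=\mathbf e_t+(4l_t/\delta)\mathbf e_{t'}$, with answer $s_{t'}$. Two inputs at this node agree on all earlier symbols, so the one with larger $s_{t'}$ has larger $\rho_t$. Its values of $\ip u{\phi_1}$ and $\ip u{\phi_2}$ are therefore larger by at least
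\[
\frac{4l_t}{\delta}(\delta-6\Lambda\sigma)-2l_t>0
\qquad\text{and}\qquad
\frac{\epsilon l_t}{M}-\frac{4l_t}{\delta}\,4\Lambda\sigma=l_t\sigma\Big(\Lambda^2-\frac{16\Lambda}{\delta}\Big)>0,
\]
respectively. This gives \eqref{eq-order}.

\emph{(c) Making new registers.} Now $\mu_j$ is known. For each $t$ in block $j$, draw $U_t$ independently and uniformly from $[0,1)$. Let $\psi_t$ be the continuous function with $\psi_t(0)=0$ that has slope $\epsilon$ on the intervals
\[
\epsilon\sigma\big(U_t+i+[0,\mu_j)\big),\qquad i\in\mathbb Z,
\]
and slope $1$ elsewhere. Query $\mathbf e_t$, the answer being the interval or gap that contains $\sigma z_t=\bar y_t-s_t$. In a gap, set $(\phi_2)_t=\psi_t(\sigma z_t)$. In an interval $[p,p+l)$, declare $t$ a register with $a_t=\psi_t(p)$ and $l_t=l$.

In the second case we require $\sigma z_t\in[p+\epsilon l,\,p+l-\epsilon l]$. Whatever the value of $\rho_t$, we then have
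\[
\psi_t(p)\le(\phi_2)_t\le\psi_t(p+l),\qquad p-\psi_t(p)\le(\phi_1)_t-s_t\le p+l-\psi_t(p+l).
\]
Both $\psi_t$ and $\mathrm{id}-\psi_t$ are nondecreasing, so \eqref{eq-order} holds. In either case,
\begin{equation}\label{eq-stair}
|(\phi_1)_t-s_t|\le\mu_j\sigma|z_t|+2\epsilon\sigma.
\end{equation}

\emph{The error.} Let $G$ consist of the inputs for which $\|z\|_\infty\le\Lambda$, the requirement in (c) always holds, and the registers never run out. On each leaf, in each coordinate, either $\phi_1$ or $\phi_2$ is constant. So $\phi$ is a monotone tree on $G$.

The requirement in (c) fails with probability at most $2\epsilon W=O(\Lambda^{-5})$. Given $(x,s,z)$, each time in block $j$ becomes a register independently with probability $\mu_j$. The block thus creates on average as many registers as it consumes. By Hoeffding's inequality, they run out with probability at most $N\exp(-2(n_0-L)^2/W)=O(e^{-\Lambda})$. Including the Gaussian tail, the total failure probability is $O(\Lambda^{-5})$.

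Apply Lemma~\ref{lem-tree} with $i=2$, $\beta=3\Lambda\sigma$ and negligible tolerance. Then $|\Delta_t|\le\sigma|z_t|+3\Lambda\sigma$ always, so failures and the reserve each contribute $O(\sigma^2\Lambda^{-3})$ to $\mathrm{RMSE}^2$. By \eqref{eq-mu}, \eqref{eq-stair} and the independence of $\mu_j$ and $z$, the rest contributes at most $(H'^2+o(1))\sigma^2/\Lambda^2$. Finally let $\eta\to0$.
\end{proof}

The next proof uses a simpler kind of query. Call a query \emph{committed} if $\ip u{\phi_1}$ is constant on its node, that is, fixed by the earlier answers. Then \eqref{eq-order} holds for every partition of the values of $\ip u{\bar y}$ into intervals. On a bounded set, a committed query can therefore reveal $\ip u{\bar y}$ to any desired precision.

\begin{proof}(of Theorem \ref{thm-two})
Put $K=\gamma/\sigma$ and note that $\bar y=(1+\gamma)c-\gamma s+\sigma z$.

For the lower bound, apply Lemma~\ref{lem-entropy} conditionally on $(x,s,s')$, with weight $1$ on the first source and $1+\tau$ on the others. It shows that $\sigma z+\tau(\sigma z-\Delta)$ has conditional entropy at least $h(\sigma z)$, and hence second moment at least $T\sigma^2$. Letting $\tau\downarrow0$ gives $\E\ip z\Delta\le\sigma T$. Therefore
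\[
\tfrac1T\E\|\sigma z+\gamma\Delta\|_2^2\le\sigma^2\big(1+2\gamma+K^2\,\mathrm{RMSE}^2\big).
\]
Next apply the lemma conditionally on $x$, with weight $1+\gamma$ on the first source and $1$ on the others. Since $\bar y+\gamma\hat y_1=(1+\gamma)c+\sigma z+\gamma\Delta$,
\[
h(\bar y\mid x)\le h(\bar y+\gamma\hat y_1\mid x)\le H(c\mid x)+h(\sigma z)+\tfrac T2\log\big(1+2\gamma+K^2\,\mathrm{RMSE}^2\big).
\]
The four noiseless levels are at least $\gamma\gg\sigma$ apart, so Fano's inequality gives
\[
h(\bar y\mid x)\ge H(s,c\mid x)+h(\sigma z)-T\cdot o(1).
\]
Together these give $K^2\,\mathrm{RMSE}^2\ge e^{2H}-1-o(1)$, uniformly in $T$.

For the upper bound we force $\hat y_3=0$ and build a tree for two sources. Fix $\eta\in(0,1/3)$ and set
\[
L=\lceil\Lambda^2\rceil,\qquad N=\lceil K^3\rceil,\qquad M=2^{\lceil\sqrt\Lambda\rceil}.
\]
Thus $L$ and $M$ are $\sigma^{-o(1)}$, while $\gamma$ and $1/K$ are positive powers of $\sigma$. The window has blocks $0,\dots,N$ of length $L$, and we work on the event $\|z\|_\infty\le\Lambda$. All queries are committed and are answered to precision $\sigma^2$. This rounding changes the normalized quantities below by $o(1)$, uniformly.

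For each $t$ in block $0$, query $u=\mathbf e_t+3\mathbf e_{t+L}$ with $\ip u{\phi_1}=0$. The answer determines the integer $c_t+3c_{t+L}$, and then $s_t+3s_{t+L}$. So the states in block $1$ become known.

Suppose the states in block $j\ge1$ are known. Each time $t$ in that block is used for at most one query, of the form
\[
u=\mathbf e_t+\frac gK\,v,\qquad\ip u{\phi_1}=s_t+\frac gK\,p.
\]
Here $v$ is supported on block $j+1$, and $v$, the gain $g$ and the prediction $p$ are fixed by earlier answers. Writing $\Delta=\phi_1-s$, the query reveals $z_t+(g/\gamma)\ip v{\bar y}$ and imposes
\begin{equation}\label{eq-input}
K\Delta_t=-g\big(\ip vs-p\big)-g\ip v\Delta.
\end{equation}
At unused times, including all of block $N$, put $\Delta_t=0$. These equations are triangular and make $\phi_1$ constant on each leaf. It remains to learn block $j+1$ with at most $L$ queries.

\emph{Reading the counts.} Divide the block into groups of at most $\lceil1/\eta\rceil$ times. For each group take $v=(1,3,9,\dots)$ on that group, $g=\gamma\Lambda^2$ and $p=0$. The revealed value divided by $\Lambda^2$ is $\ip vc+o(1)$, which determines $c$ on the group. This takes at most $\eta L+1$ queries, each with $g\ip vs=o(1)$.

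\emph{Reading one integer.} Let $v\in\{0,\dots,M-1\}^L$ and $\theta=\ip v{s-z/K}$. Since $c$ is known, a query with gain $g$ now reveals $g\theta-z_t$. Given a constant $P>0$, use times $t_1,t_2,\dots$ with gains
\[
g_1=\frac1{LM},\qquad g_{i+1}^2=P\,(g_1^2+\dots+g_i^2).
\]
The first prediction is $0$. Query $i+1$ uses the least squares estimate $p_i$ of $\theta$ from the first $i$ answers, so that
\begin{equation}\label{eq-sk}
g_{i+1}(\theta-p_i)=\sqrt P\,\frac{\sum_{l\le i}g_lz_{t_l}}{(\sum_{l\le i}g_l^2)^{1/2}}.
\end{equation}
The right side has law $\mathcal N(0,P)$. Stop at the first $n$ for which $\sum_{l\le n}g_l^2=g_1^2(1+P)^{n-1}\ge\Lambda^4$. Then
\[
n=(1+o(1))\frac{\log M}{\frac12\log(1+P)}=\Theta(\sqrt\Lambda),\qquad
|p_n-\ip vs|\le\frac{\sqrt n}{\Lambda}+\frac{LM\Lambda}{K}+o(1)=o(1).
\]
Rounding $p_n$ thus recovers $\ip vs$ exactly. Every gain is $O(\Lambda^2)$.

\emph{Reading the states.} Apply Lemma~\ref{lem-code} with $(x_t,c_t)$ as the context. The strings of $Q$-probability at least $e^{-L(H+\eta)}$ form a list of size at most $e^{L(H+\eta)}$, which contains the true block with probability $1-o(1)$. Draw $\lceil L(H+2\eta)/\log M\rceil$ independent uniform vectors $v$, and read each $\ip vs$ at the power $P$ defined by
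\[
\tfrac12\log(1+P)=\frac{H+2\eta}{1-3\eta}.
\]
This takes $(1-3\eta+o(1))L$ queries. If a listed string matches all the values, accept it. A wrong string matches each value with probability at most $1/M$. So some wrong listed string matches them all with probability at most $e^{-\eta L}$, whether or not the true block is listed.

If no listed string matches, read the block directly in groups of $\log_2M$ bits. Use $v=(1,2,4,\dots)$ and the power $P'$ given by $\frac12\log(1+P')=(\log2)/\eta$. This takes $(\eta+o(1))L$ further queries. The total is less than $L$ for small $\sigma$.

\emph{The error.} Let $G$ consist of the inputs with $\|z\|_\infty\le\Lambda$ and no wrong match. The failure probability is at most $2We^{-\Lambda^2/2}+Ne^{-\eta L}=o(K^{-2})$.

On $G$, the right side of \eqref{eq-sk} is $O(\Lambda\sqrt n)=o(\Lambda^2)$, and every query has $g\|v\|_1\le\sigma^{-o(1)}$. In particular $g|\theta-\ip vs|=o(1)$. Backward induction in \eqref{eq-input} gives $K|\Delta_t|\le\Lambda^2$ on blocks $1,\dots,N$, and so $g\ip v\Delta=o(1)$ uniformly. Up to $o(1)$, then, $K|\Delta_t|$ is zero for a count query, at most $1$ for the first query of an integer, and the modulus of \eqref{eq-sk} for the other queries.

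First queries are a vanishing fraction of the block. The power $P'$ is used only when the true block is unlisted, an event of probability $o(1)$ that is independent of $z$. Block $0$ has bounded error and is a fraction $o(K^{-2})$ of the window. Lemma~\ref{lem-tree} with $i=1$ and $\beta=4$ now gives $K^2\,\mathrm{RMSE}^2\le P+o(1)$. As $\eta\to0$, $P\to e^{2H}-1$.
\end{proof}

\begin{proof}(of Theorem \ref{thm-sparse})
Constants here may depend on $D$. Let $d_j$ be the rows of $D$. For $\pi\in\{-1,0,1\}^T$, let $G_\pi$ be the set of sums $y+\xi$ such that $Dy$ has sign pattern $\pi$, its nonzero entries have modulus in $[\sigma^{1/4},\sigma^{-1}]$, and $\|\xi\|_2\le\Lambda\sigma$. For small $\sigma$ these compact sets are disjoint, and they will be the leaves.

Let $\nu$ be the index of the first zero of $\pi$, or $T$ if there is none. Let $\Pi$ be the orthogonal projection onto
\[
V_\pi=\{y:\mathrm{supp}(Dy)\subset\mathrm{supp}\,\pi\}+\mathrm{span}(d_1,\dots,d_\nu).
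\]
On $G_\pi$ put $\phi_2=(I-\Pi)\bar y+a$, where $a\in\mathrm{span}(d_1,\dots,d_\nu)$ is determined by
\[
\ip{d_j}a=\sigma^{5/4}\pi_j\quad(j<\nu),\qquad\ip{d_\nu}a=\sigma^{5/4}\sum_{j\ge\nu}3^{\nu-j}\pi_j.
\]
Then $\phi_1=y+\Pi\xi-a$, $\|a\|_2=O(\sigma^{5/4})$, and $\|\phi_2\|_2<2\Lambda\sigma$.

The tree asks for $\pi_1,\pi_2,\dots$ in order. If no zero has appeared before step $j$, query $d_j$. On the three children, $\sigma^{-5/4}\ip{d_j}{\phi_2}$ equals $-1$, lies in $(-\frac12,\frac12)$, and equals $1$, respectively. Also $\ip{d_j}{\phi_1}=(Dy)_j+O(\Lambda\sigma)$, so \eqref{eq-order} holds.

After the first zero, query $u=d_\nu+\sigma^{1/2}d_j$. A larger $\pi_j$ increases $\ip u{\phi_1}$ by at least $\sigma^{3/4}-O(\Lambda\sigma)$, because $(Dy)_\nu=0$. It increases $\ip u{\phi_2}$ by at least $3^{-T}\sigma^{5/4}-O(\Lambda\sigma^{3/2})$. So \eqref{eq-order} holds again.

Apply Lemma~\ref{lem-tree} with $i=2$, $\beta=2\Lambda\sigma$ and $\eta=\sigma^2$. For fixed $y_1$ with pattern $\pi$ and small $\sigma$, we have $\bar y\in G_\pi$ whenever $\|z\|_2\le\Lambda$. The complementary event contributes $o(\sigma^2)$, so the risk is $\sigma^2\dim V_\pi+o(\sigma^2)$.

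Finally, $\mathrm{span}(d_1,\dots,d_\nu)=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_\nu)$, and $\mathrm{supp}\,\pi$ contains $1,\dots,\nu-1$. Every vector in $DV_\pi$ is therefore supported on $\mathrm{supp}\,\pi\cup\{\nu,\dots,\nu+w-1\}$. Hence $\dim V_\pi\le\|Dy_1\|_0+w$.
\end{proof}

\begin{proof}(of Theorem \ref{thm-exact})
The total Bayes risk is subadditive in $T$, so the limit on the right exists, and it is a lower bound. Fix a block length $L$ and an estimator $\mu$ of $y_1$ from one block of $(x,\bar y)$. We take $\mu$ to have values in $[-C,C]^L$ for some $C\ge1$, to be continuous in $\bar y$, and to depend on $x$ through a finite partition. Such functions are dense in $L^2$, so it suffices to approach the risk of $\mu$.

The window begins with a reserve that carries $n_0$ consecutive shifts $v^1,\dots,v^{n_0}$ of $v$, which are linearly independent. By ergodicity, choose $n_0$ large and then $\delta$ small so that the following holds with probability close to one: at least $L$ of the numbers $\ip{v^l}{\bar y}-a$ vanish, and the others have modulus at least $\delta$. Append $N\gg n_0+m$ blocks of length $L$. Let $G$ be the event just described, intersected with a large ball.

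Query each $v^l$, with answer the sign of $\ip{v^l}{\bar y}-a$. For sign $\pm$, set $\ip{v^l}{\phi_1}=\pm\delta/2$. For sign zero, any later choice in $[-\delta/2,\delta/2]$ satisfies \eqref{eq-order}. For a vector $y$, let $y^{(0)}\in\R^L$ list $\ip{v^l}y$ over the first $L$ indices of sign zero, and let $y^{(j)}$ be its $j$th block. At the other indices of sign zero set $\ip{v^l}{\phi_1}=0$.

For $j=0,\dots,N-1$, query the coordinates of $y^{(j)}+\kappa y^{(j+1)}$, with $\kappa>0$ small, and commit to
\[
\phi_1^{(j)}+\kappa\phi_1^{(j+1)}=\mu_j.
\]
Here $\mu_0=0$, and for $j\ge1$, $\mu_j$ is $\mu$ evaluated at the value of $\bar y^{(j)}$ reconstructed from earlier answers. Set $\phi_1^{(N)}=\mu_N$. Since $\bar y^{(0)}$ is known exactly, sufficiently precise answers make all the reconstructions as accurate as we wish.

For $\kappa\le1/2$ we have $\|\phi_1^{(j)}-\mu_j\|_\infty\le2\kappa C$, and we choose $\kappa$ so that this is at most $\delta/2$. On the reserve, let $\phi_1$ be the least-norm vector with the prescribed inner products, which tends to zero with $\delta$. Then $\phi$ is a monotone tree with $\|\phi_1\|_\infty<2C$. By Lemma~\ref{lem-tree}, some convex separator has risk arbitrarily close to that of $\mu$.
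\end{proof}

\section{Examples}

In this section we evaluate the formulas in simple cases. No simulations are involved.

\textbf{Fair switching.} Suppose each appliance is on with probability $1/2$, independently across appliances and times. For one appliance $H=\log2$, and the best convex error is asymptotic to $\sigma/\log_2(1/\sigma)$. For two appliances, the count is ambiguous half of the time, so $H=\frac12\log2$ and $e^{2H}-1=1$. The best convex error is then asymptotic to exactly $\sigma/\gamma$. Nonconvex inference, such as exact inference in a factorial hidden Markov model \cite{kj}, has error $e^{-\Omega(\gamma^2/\sigma^2)}$ on the same data.

\textbf{The value of context.} Suppose that, given the context, the states are independent, with on-probabilities $p(x_t)$ and $p'(x_t)$. Let $H_2$ be the binary entropy. For one appliance the error is proportional to $\E H_2(p)$. For two, the entropy in Theorem~\ref{thm-two} is
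\[
H=\E\Big[(p+p'-2pp')\,H_2\Big(\frac1{1+e^{-d}}\Big)\Big],\qquad d=\log\frac p{1-p}-\log\frac{p'}{1-p'}.
\]
Context helps to resolve an ambiguous reading only through the difference $d$ of the log odds. A feature that moves both appliances alike changes how often such readings occur, but does not help to attribute them. This parallels the finding of \cite{wk} that recovery is limited by correlation between the features of different sources.

\section{Conclusion and discussion}

In the two appliance models, the best possible tailoring of convex losses is described by a single number, an entropy rate conditional on the context. The resulting limit can lie far below what squared loss allows and far above the Bayes error.

The results have a definite scope. The lower bounds concern the output of \eqref{eq-opt} itself. They do not apply after rounding, to losses refitted on the same aggregate, or to relaxations in which the sources share further variables. The upper bounds are existence results: the losses use many widely separated scales, and we do not claim that they can be minimized efficiently.

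Two questions remain open. One is the optimal error at a fixed noise level, where Theorem~\ref{thm-general} gives only a lower bound. The other is how much of the gain over squared loss survives when the losses must be well conditioned.

\end{document}
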